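# THE CONVERGENCE RADIUS OF MODIFIED INEXACT NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study inexact Newton methods with scaled relative residual control and with the Jacobian frozen at the initial guess, under an affine invariant Lipschitz condition. Let $\nu<1$ bound the products of the forcing terms and the condition numbers of the scaled matrices. For inner product norms we enlarge the convergence radius of Ypma and Morini for every $\nu$. In dimension at least two we also find the exact asymptotics of the optimal radius for these norms as $\nu\to1$. The earlier radius is shown to be optimal for the 1-norm and the ∞-norm in dimension at least two, and for no strictly convex norm.

*Mathematics Subject Classification.* Primary 65H10.

*Key words and phrases.* Inexact methods, modified Newton method, radius of convergence.

## 1. INTRODUCTION

Suppose that a solution $x^*\in\mathbb R^N$ of $N$ nonlinear equations

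$$F(x)=0\tag{1}$$

is sought, and that the Jacobian $F'$ is evaluated only once, at the initial guess $x_0$. If the linear systems are solved approximately, one obtains the *modified inexact Newton method*:

*For $k=0,1,2,\dots$ compute a step $s_k$ such that*

$$F'(x_0)s_k=-F(x_k)+r_k,\qquad \|P_kr_k\|\le\theta_k\|P_kF(x_k)\|,\tag{2}$$

*and put $x_{k+1}=x_k+s_k$.*

Here $\theta_k\ge0$ are the forcing terms and $P_k$ are invertible scaling matrices. We write $\nu_k=\theta_k\operatorname{cond}(P_kF'(x_0))$.

Relative residual control goes back to [1], its affine invariant form to [2], and the scaled control (2) to Morini [3]. Let $\Lambda^*$ be the affine invariant Lipschitz constant of $F'$, let $\|x_0-x^*\|\le\delta$, and let $\sup\nu_k<\nu$. The main theorem of [3] gives convergence of (2), in any norm, when

$$\mu(\mu+\nu)+2\mu+\nu<1,\qquad \mu=\frac{(1+\nu)\Lambda^*\delta}{2(1-\Lambda^*\delta)}.\tag{3}$$

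For vanishing residuals this is the radius $0.4531\ldots/\Lambda^*$ of Ypma [4].

The same theorem treats the method with $F'(x_k)$ in place of $F'(x_0)$. Its radius for that method cannot be improved even for $N=1$ (see Section 2). Later work extended the analysis of inexact Newton and Newton-like methods to weak Lipschitz, Hölder, majorant and center conditions ([5]–[9]). To our knowledge, the radius given by (3) has been neither enlarged nor proved optimal for the class of mappings considered in [3].

We show that the answer depends on the norm. For inner product norms, with no further hypothesis, the first term in (3) can be halved (Theorem 3.1). Ypma's constant then becomes $0.4734\ldots$, and as $\nu\to1$ the bound on $\Lambda^*\delta$ grows from about $\frac13(1-\nu)$ to about $\frac25(1-\nu)$. For these norms and $N\ge2$, the optimal bound of Definition 2.1 is asymptotic to $\frac{27}{64}(1-\nu)$ (Theorem 4.1). Some restriction on the norm is necessary: among the $p$-norms with $N\ge2$, condition (3) is optimal exactly for $p=1$ and $p=\infty$ (Theorem 4.2).

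## 2. PRELIMINARIES

Let $S(x,\delta)$ be the closed ball of center $x$ and radius $\delta$. Matrices carry the subordinate norm. As in [3], $F\in\mathcal F(\omega,\Lambda^*)$ means that $F$ is continuously differentiable on an open set containing $S(x^*,\omega)$, that $x^*$ is its only zero in this ball, that $F'(x^*)$ is invertible, and that

$$\|F'(x^*)^{-1}(F'(y)-F'(x))\|\le\Lambda^*\|y-x\|,\qquad x,y\in S(x^*,\omega).\tag{4}$$

We recall the known result in its strongest form, which is indicated in [3] after the proof.

**Theorem 2.1** ([3], Th. 3.1). *Let $F\in\mathcal F(\omega,\Lambda^*)$, $\|x_0-x^*\|\le\delta<\min\{\omega,1/\Lambda^*\}$ and $\nu_k\le\bar\nu<\nu$. If (3) holds, the iterates of (2) are well defined and converge to $x^*$, and $\|x_{k+1}-x^*\|\le(2\mu+\nu)\|x_k-x^*\|$ for large $k$.*

For $\lambda\ge0$ and $0\le\nu<1$, let $\rho_\lambda(\nu)$ be the unique $\rho\in(0,1)$ with

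$$\lambda\mu(\mu+\nu)+2\mu+\nu=1,\qquad \mu=\frac{(1+\nu)\rho}{2(1-\rho)}.$$

Condition (3) reads $\Lambda^*\delta<\rho_1(\nu)$. We have

$$\rho_1=\frac{\sqrt{\nu^2+8}-\nu-2}{\sqrt{\nu^2+8}-1}\;<\;\rho_{1/2}=\frac{\sqrt{\nu^2+24}-\nu-4}{\sqrt{\nu^2+24}-3}\;<\;\rho_0=\frac{1-\nu}2,\tag{5}$$

and $\rho_\lambda(\nu)\sim(1-\nu)/(2+\lambda)$ as $\nu\to1$.

**Definition 2.1.** Fix a norm on $\mathbb R^N$. The *optimal radius* $R(\nu)$ is the supremum of the $\rho<1$ with the following property: for every $F\in\mathcal F(1/\Lambda^*,\Lambda^*)$, every sequence (2) with $\nu_k\le\nu$ and $\Lambda^*\|x_0-x^*\|\le\rho$ is well defined and converges to $x^*$.

When the Jacobian is updated at each step, the radius in [3] and [7] is $2(1-\nu)/((3-\nu)\Lambda^*)$. This value is sharp: for $F(x)=x-x|x|/2$ and $x_0=2(1-\nu)/(3-\nu)$, the Newton step multiplied by $1+\nu$ leads to $-x_0$.

One can also regard (2) as a Newton-like method and apply [3, Th. 3.2] or [7]. These results need $\tau_1+\nu\tau_2<1$, where $\tau_1$ bounds $\|F'(x_0)^{-1}F'(x)-I\|$ and $\tau_2$ bounds $\|F'(x_0)^{-1}F'(x)\|$. With the bounds that (4) supplies on $S(x^*,\delta)$ this means $4\mu+\nu<1$, which is more restrictive than (3).

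All proofs use the following normalization. Replacing $F$ by $\Lambda^*F'(x^*)^{-1}F(x^*+x/\Lambda^*)$ and $P_k$ by $P_kF'(x^*)$ leaves $\nu_k$ unchanged. Hence we may assume that $x^*=0$, $\Lambda^*=1$ and

$$F(x)=x+G(x),\qquad G(0)=0,\qquad G'(0)=0,$$

where $G'$ is 1-Lipschitz on $S=S(0,\omega)$. In particular $\|G(x)\|\le\frac12\|x\|^2$. For $x_0\in S$ with $0<\|x_0\|<1$ we put

$$\rho=\|x_0\|,\qquad u=\frac{x_0}{\rho},\qquad E=G'(x_0),\qquad B=I+E,\qquad \mu=\frac{(1+\nu)\rho}{2(1-\rho)}.$$

Then $\|E\|\le\rho$ and $\|B^{-1}\|\le1/(1-\rho)$. For $x\in S$ let $d=B^{-1}F(x)$, and let $z=x-d$ be the result of an exact step. From $(I+E)d=x+G(x)$ we obtain

$$z=Ed-G(x)=B^{-1}(Ex-G(x)).\tag{6}$$

We call $y$ a *successor* of $x$ if

$$\|y-z\|\le\nu\|d\|.\tag{7}$$

The next lemma is essentially the argument of [3].

**Lemma 2.1.** *In any norm, if $x_k\in S$ and $\nu_k\le\nu$, then $x_{k+1}$ is a successor of $x_k$. Conversely, every successor is allowed by (2) with $P_k=B^{-1}$ and $\theta_k=\nu$. Every successor $y$ of $x\in S$ satisfies*

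$$\|y\|\le\Big(\nu+\mu+\mu\frac{\|x-x_0\|}\rho\Big)\|x\|\le\Big(\nu+2\mu+\mu\frac{\|x\|}\rho\Big)\|x\|.\tag{8}$$

*Proof.* We have $x_{k+1}-z=(P_kB)^{-1}P_kr_k$ and $P_kF(x_k)=P_kBd$, which gives the first two statements. By (6) and the convexity of the norm,

$$\|z\|\le\frac{\|x\|}{1-\rho}\int_0^1\|x_0-sx\|\,ds\le\frac{\rho+\|x-x_0\|}{2(1-\rho)}\|x\|.$$

Now use $\|y\|\le\|z\|+\nu\|d\|\le(1+\nu)\|z\|+\nu\|x\|$. □

## 3. CONVERGENCE IN INNER PRODUCT NORMS

Throughout this section the norm is induced by an inner product $\langle\cdot,\cdot\rangle$.

Beyond the radius $\rho_1$ the error need not decrease. Indeed, for $F(x)=x-x^2/2$, $x_0=\rho$ and steps $-(1+\nu)d$, the ratio $|x_2|/|x_1|$ equals the left side of (3). However, the error can grow only on the side of $x^*$ opposite to $x_0$, and the iterates then tend to change sides. We shall therefore measure the error by a function that weights the two sides differently.

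The first lemma compares Taylor expansions at an auxiliary point, a device familiar from the extension theory of $C^{1,1}$ functions ([10], [11]).

**Lemma 3.1.** *Let $a,b,p\in S$. If $\langle a-p,b-p\rangle\ge0$, then*

$$\|G(a)-G(b)-G'(p)(a-b)\|\le\|a-b\|\,\big\|p-\tfrac12(a+b)\big\|.\tag{9}$$

*For every $v\in\mathbb R^N$,*

$$\|G'(p)v-G(p)\|\le\|p\|\max\big\{\|v-\tfrac12p\|,\ \tfrac12\|p\|\big\}.\tag{10}$$

*Proof.* Let $m=\frac12(a+b)$. The hypothesis says that $\|p-m\|\ge\frac12\|a-b\|$. Take $p'$ on the segment $[m,p]$ with $\|p'-m\|=\frac12\|a-b\|$. Expansion at $p'$ and the parallelogram law give

$$\|G(a)-G(b)-G'(p')(a-b)\|\le\tfrac12\|a-p'\|^2+\tfrac12\|b-p'\|^2=\tfrac12\|a-b\|^2.$$

Adding $\|p-p'\|\,\|a-b\|$ yields (9).

For (10), let $w$ be the point of $S(0,\frac12\|p\|)$ nearest to $v-\frac12p$, and let $p'=\frac12p-w\in S$. Then

$$\|G(p)-G'(p)(p-p')\|\le\|G(p')\|+\tfrac12\|p-p'\|^2\le\tfrac14\|p\|^2+\|w\|^2\le\tfrac12\|p\|^2.$$

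The remaining term $G'(p)(v-\frac12p-w)$ has norm at most $\|p\|\max\{\|v-\frac12p\|-\frac12\|p\|,0\}$. □

The second lemma compares $G$ with the complex function $\zeta^2/2$.

**Lemma 3.2.** *Let $x,d$ be vectors with $0<t=\|x\|\le\rho$ and $\ell=\|d\|\ge t$. Let $\varphi$ be the angle between $d$ and $x_0$, and suppose that the angle $\gamma$ between $d$ and $x$ is at most $\pi/2$. Then*

$$\|Ed-G(x)\|^2\le\rho^2\ell^2+\tfrac14t^4-\rho\ell t^2\cos\varphi+2\rho\ell t^2\sin\gamma.\tag{11}$$

*Proof.* Put $\Sigma=\min\{\pi,\varphi+2\gamma\}$ and $M=|\rho\ell-\frac12t^2e^{i\Sigma}|$. Since $\cos\varphi-\cos\Sigma\le2\sin\frac{\Sigma-\varphi}2\le2\sin\gamma$, it suffices to prove $\|Ed-G(x)\|\le M$. For $\Sigma=\pi$ this is the triangle inequality, so assume $\Sigma<\pi$.

For $p\in S$ write

$$Ed-G(x)=(E-G'(p))d-[G(x)-G(p)-G'(p)(x-p)]+[G'(p)(d-x+p)-G(p)].$$

By (10),

$$\|Ed-G(x)\|\le\ell\|x_0-p\|+\tfrac12\|x-p\|^2+\|p\|\max\big\{\|d-x+\tfrac12p\|,\tfrac12\|p\|\big\}.\tag{12}$$

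We first choose $p$ for a configuration in the complex plane. As $\rho\ell>\frac12t^2$, we have $\rho\ell-\frac12t^2e^{i\Sigma}=Me^{-i\psi}$ with $0\le\psi<\pi-\Sigma$. Let $\chi=\frac12(\varphi+\psi)$ and

$$\tilde x_0=\rho e^{i(\chi-\varphi)},\qquad \tilde d=\ell e^{i\chi}=D+iD',\qquad \tilde x=te^{i(\chi+\gamma)}=X+iY.$$

Then $\tilde x_0\tilde d-\frac12\tilde x^2=M$. From $|\chi-\varphi|\le\chi\le\chi+\gamma<\pi/2$ we get

$$0<X\le\min\{D,\operatorname{Re}\tilde x_0\},\qquad 0\le D'/D\le Y/X.$$

Choose $s\ge0$ so that $\tilde p=\tilde x_0-s\,\overline{\tilde d}$ has real part $X$, and consider the identity

$$M=(\tilde x_0-\tilde p)\tilde d-\tfrac12(\tilde x-\tilde p)^2+\tilde p\,\big(\tilde d-\tilde x+\tfrac12\tilde p\big).$$

The first two terms equal $\ell|\tilde x_0-\tilde p|$ and $\frac12|\tilde x-\tilde p|^2$. Hence the third is real, and $\tilde d-\tilde x+\frac12\tilde p=\eta\,\overline{\tilde p}$ with $\eta$ real. Taking real parts gives $\eta=D/X-\frac12\ge\frac12$. Thus, for the planar points, the right side of (12) equals $M$.

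Taking imaginary parts gives $\operatorname{Im}\tilde p=(Y-D')X/D\in[-Y,Y]$. So $|\tilde p|\le t$ and $\arg\tilde p\le\chi+\gamma$. Moreover $\operatorname{Im}(\tilde p\,\overline{\tilde x_0})=s\rho\ell\sin\psi\ge0$. It follows that $\vartheta=\arg\tilde p-\chi$ lies in $[-\varphi,\gamma]$.

Return to $\mathbb R^N$. On the unit sphere, join $x_0/\rho$ to $d/\ell$, and then $d/\ell$ to $x/t$, by shortest arcs. Let $p$ be $|\tilde p|$ times the point of this path at arc length $\varphi+\vartheta$. Then $p\in S$. Its angle with $d$ is $|\vartheta|$, and its angles with $x_0$ and $x$ are at most $\varphi+\vartheta$ and $\gamma-\vartheta$.

Consequently $\|p\|$, $\|d-x\|$ and $\langle p,d\rangle$ have their planar values, while $\langle p,x_0\rangle$ and $\langle p,x\rangle$ are at least their planar values. No term on the right of (12) exceeds its planar value, so the sum is at most $M$. □

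The last lemma collects the scalar inequalities that we need.

**Lemma 3.3.** *Let $0\le\nu<1$ and $\rho=\rho_{1/2}(\nu)$, and put*

$$\varepsilon=1-\nu,\quad \beta=\frac\rho\varepsilon,\quad \tau=(\mu+\nu)\rho,\quad T=\frac\tau{1-\tau},\quad \Omega=\frac{\varepsilon^2}4-\rho^2.$$

*Then*

$$\beta<0.475,\qquad T<\rho,\qquad \tau e^{\beta\tau}\le Te^{-\beta T},\tag{13}$$

$$\rho+(\tfrac12+2\beta)T<\varepsilon,\tag{14}$$

$$\Omega\ge\tfrac34\nu\varepsilon\rho^2,\qquad \frac\Omega{T^2}>\frac14+\frac{(1+\nu)^2}{16}.\tag{15}$$

*Proof.* Let $\sigma=\mu+\nu$. The equation $\frac12\mu\sigma+2\mu+\nu=1$ gives $0<\mu<0.45$ and

$$\sigma=\frac{2(1-\mu)}{2+\mu},\qquad \frac{1+\nu}\sigma=\frac{4+\mu}2,\qquad \tau=\frac{4\mu(1-\mu)}{4+\mu+\mu^2},$$

$$\varepsilon=\frac52\mu-\frac{3\mu^2}{2(2+\mu)}=2\rho+\frac{(1+\nu)\tau}4.$$

Hence $0.44<\sigma<1-\mu$ and $\frac52\mu-\frac34\mu^2\le\varepsilon\le\frac52\mu$. Also $\tau\le\mu-\frac76\mu^2<\frac14$, because the first of these inequalities is equivalent to $\mu+7\mu^2\le2$.

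We have $1/\beta=2+(1+\nu)\sigma/4>2.11$ and $T/\rho=\sigma/(1-\tau)<1$. Since $\tau<\frac14$,

$$\beta(\tau+T)\le0.475\,\tau\frac{2-\tau}{1-\tau}\le\tau+\frac{\tau^2}2\le\log\frac T\tau.$$

This proves (13).

Next, $(\varepsilon-\rho)/T=(1-\tau)K$, where

$$K=\frac1\sigma+\frac{1+\nu}4\ge\frac{2+\mu}{2(1-\mu)}+\frac12-\frac58\mu\ge\frac32.$$

Therefore

$$(1-\tau)K\ge(1-\mu)K+\tfrac74\mu^2\ge\tfrac32-\tfrac58\mu+\tfrac{19}8\mu^2>1.45>\tfrac12+2\beta,$$

which is (14).

Finally, using $\mu\ge\frac25\varepsilon$,

$$\frac\Omega{\tau^2}=\frac{1+\nu}{4\sigma}+\frac{(1+\nu)^2}{64}\ge\frac12+\frac\varepsilon{20}+\frac{(2-\varepsilon)^2}{64}\ge0.56.$$

Together with $\sigma^2\ge(\nu+\frac25\varepsilon)^2\ge\frac85\nu\varepsilon$, this gives the first part of (15). For the second part,

$$\begin{aligned}
\frac{16\Omega}{T^2}-4-(1+\nu)^2&\ge8.96\big(1-\mu+\tfrac76\mu^2\big)^2-4-\big(2-\tfrac52\mu+\tfrac34\mu^2\big)^2\\
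&\ge0.96-7.92\mu+20.6\mu^2-17.2\mu^3+11.6\mu^4\\
&=0.9(1-4\mu+2\mu^2)^2+0.06(1-6\mu)^2+\mu^2(0.44-2.8\mu+8\mu^2).
\end{aligned}$$

The last quadratic has negative discriminant, so the sum is positive. □

We can now prove the main result.

**Theorem 3.1.** *Let the norm be induced by an inner product. Let $F\in\mathcal F(\omega,\Lambda^*)$, $0<\delta\le\omega$, $\Lambda^*\delta<1$, $\|x_0-x^*\|\le\delta$ and $\nu_k\le\nu$ for all $k$. Define $\mu$ as in (3). If*

$$\tfrac12\mu(\mu+\nu)+2\mu+\nu\le1,\tag{16}$$

*that is, if $\nu<1$ and $\Lambda^*\delta\le\rho_{1/2}(\nu)$, then the iterates of (2) are well defined, remain in $S(x^*,\delta)$ and converge to $x^*$. Moreover $2\mu+\nu<1$ and*

$$\|x_{k+1}-x^*\|\le\big(2\mu+\nu+\Lambda^*\|x_k-x^*\|\big)\|x_k-x^*\|,\qquad k\ge0.\tag{17}$$

*Proof.* We normalize as in Section 2 and assume $x_0\ne0$. As long as the iterates lie in $S$, (17) follows from (8), because $\rho<(1-\nu)/2$ implies $(1+\nu)/(2(1-\rho))<1$.

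The left side of (16) increases with $\delta$ and $\nu$, and exceeds 1 for $\nu=1$. Increasing $\nu$ only adds successors. For the rest of the proof we may therefore assume $\rho=\rho_{1/2}(\nu)$ and use the notation of Lemma 3.3.

Let $0<t=\|x\|\le T$ and $c=\beta t^2u$. We claim that every successor $y$ of $x$ satisfies

$$\|y-c\|<\|x-c\|.\tag{18}$$

Put $\ell=\|d\|$. By (6), $\|z\|\le\rho\ell+\frac12t^2$. If $\ell<t$, then $\|y\|\le(\rho+\nu+\frac12t)t$, and (14) gives

$$\|y-c\|-\|x-c\|\le\|y\|-t+2\beta t^2\le t\big(\rho-\varepsilon+(\tfrac12+2\beta)T\big)<0.$$

Now let $\ell\ge t$, and suppose that (18) fails. Set

$$n=\frac d\ell,\qquad h=\frac{\varepsilon\ell}2,\qquad g=\frac{1+\nu}2,\qquad q=z+hn=x-gd.$$

By (7), $\|(z-c)+d\|\le\|y-c\|\le\|z-c\|+\nu\ell$. Squaring gives

$$(1+\nu)h\le\nu\|z-c\|-\langle z-c,n\rangle.$$

Multiply by $2h$, use $2h\|z-c\|\le h^2+\|z-c\|^2$, and substitute $z-c=(q-c)-hn$. The result is

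$$2h(1+\nu)\langle q-c,n\rangle\le\nu\|q-c\|^2\le2\nu\big(\|q\|^2+\beta^2t^4\big).$$

Let $\varphi,\gamma$ be the angles of Lemma 3.2. We have $\|z\|^2=h^2-2h\langle q,n\rangle+\|q\|^2$ and $2h\langle c,n\rangle=\rho\ell t^2\cos\varphi$. Hence

$$\|z\|^2\ge h^2-\rho\ell t^2\cos\varphi+b\|q\|^2-\frac{2\nu}{1+\nu}\beta^2t^4,\qquad b=\frac{1-\nu}{1+\nu}.\tag{19}$$

Since $\|z\|\le(\rho+\frac12t)\ell<\ell$, we have $\langle x,d\rangle>0$. Also $t\le T<\rho$, so (11) applies to $z=Ed-G(x)$. When (11) and (19) are combined, the terms in $\cos\varphi$ cancel and we obtain

$$\Omega\ell^2+b\|q\|^2\le\kappa t^4+2\rho\ell t^2\sin\gamma,\qquad \kappa=\frac14+\frac{2\nu}{1+\nu}\beta^2.\tag{20}$$

Let $q_1=\langle q,n\rangle$ and $q_2=\|q-q_1n\|=t\sin\gamma$, so that $t^2=(g\ell+q_1)^2+q_2^2$. The right side of (20) is at most $\kappa T^2t^2+2\rho\ell Tq_2$. The number $b'=b-\kappa T^2$ is positive, because $\kappa T^2\le\varepsilon^2/8<b$. Maximizing over $q_1$ and $q_2$,

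$$\Omega\ell^2\le\kappa T^2g^2\ell^2+\big(2\kappa T^2g\ell q_1-b'q_1^2\big)+\big(2\rho\ell Tq_2-b'q_2^2\big)\le\frac{T^2\ell^2}{b'}\big(\kappa bg^2+\rho^2\big).$$

This rearranges to

$$\frac\Omega{T^2}\le\kappa g^2+\frac{\rho^2+\kappa\Omega}b=\frac{(1+\nu)^2}{16}+\beta^2+\frac{\nu\varepsilon}2\beta^2+\kappa(1-\nu^2)\Big(\frac14-\beta^2\Big).$$

Here $\kappa(1-\nu^2)\le\frac14(1+3\nu)(1-\nu)\le\frac13$. The first part of (15) gives $\frac12\nu\varepsilon\beta^2\le\frac23(\frac14-\beta^2)$. Thus $\Omega/T^2\le\frac14+(1+\nu)^2/16$, which contradicts the second part of (15). This proves (18).

Define

$$V(x)=\|x\|\,e^{-\beta\langle u,x\rangle}.$$

By (18),

$$\|y\|^2<t^2\big(1+2\beta\langle u,y-x\rangle\big)\le t^2e^{2\beta\langle u,y-x\rangle},$$

so $V(y)<V(x)$. Also $\|y\|<t+2\beta t^2<1/\beta$.

From (8) and (13), $\|x_1\|\le\tau\le T$ and $V(x_1)\le Te^{-\beta T}$. The function $se^{-\beta s}$ increases on $[0,1/\beta]$, and $V(y)\ge\|y\|e^{-\beta\|y\|}$. The only successor of $0$ is $0$. By induction, $\|x_k\|\le T<\rho$ for all $k\ge1$, and $V(x_k)$ is nonincreasing for $k\ge1$.

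Suppose that the limit of $V(x_k)$ is positive. A subsequence of the pairs $(x_k,x_{k+1})$ converges to a pair $(x,y)$ with $0<\|x\|\le T$ and $V(y)=V(x)$. Since (7) is a closed condition, $y$ is a successor of $x$, a contradiction. Hence $x_k\to0$. □

If $\nu_k\le\bar\nu<\nu$, then (17) applied with $\bar\nu$ gives the eventual contraction factor $2\mu+\nu$ of Theorem 2.1. Thus, for inner product norms, all conclusions of that theorem hold on the larger ball. The bounds on $\Lambda^*\delta$ compare as follows.

| $\nu$ | 0 | 0.2 | 0.5 | 0.8 | $\nu\to1$ |
|---|---|---|---|---|---|
| Theorem 2.1 | 0.453 | 0.346 | 0.199 | 0.072 | $\sim\frac13(1-\nu)$ |
| Theorem 3.1 | 0.473 | 0.369 | 0.221 | 0.083 | $\sim\frac25(1-\nu)$ |

For the natural scaling $P_k=F'(x_0)^{-1}$ we have $\nu_k=\theta_k$, and the result is affine invariant.

**Corollary 3.1.** *Let the norm be induced by an inner product, and let $F\in\mathcal F(\omega,\Lambda^*)$, $P_k=F'(x_0)^{-1}$ and $\theta_k\le\theta<1$. Then (2) converges to $x^*$ whenever $\|x_0-x^*\|\le\min\{\omega,\rho_{1/2}(\theta)/\Lambda^*\}$. In particular, the modified Newton method converges whenever*

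$$\|x_0-x^*\|\le\min\Big\{\omega,\ \frac{12-2\sqrt6}{15\,\Lambda^*}\Big\}.$$

## 4. SHARPNESS OF THE RADII

We first bound the optimal radius for inner product norms and determine it to leading order for large forcing terms.

**Theorem 4.1.** *Let $N\ge2$, and let the norm be induced by an inner product. Then $\rho_{1/2}(\nu)\le R(\nu)\le(1-\nu)/2$ for $0\le\nu<1$, and*

$$\lim_{\nu\to1}\frac{R(\nu)}{1-\nu}=\frac{27}{64}.\tag{21}$$

*Proof.* The first inequality is Theorem 3.1. Write $\varepsilon=1-\nu$.

*Upper bounds.* Identify a plane in $\mathbb R^N$ isometrically with $\mathbb C$, and let $\Pi$ be the orthogonal projection onto it. Take $G(x)=-\frac12(\Pi x)^2$ and $x_0=\rho$. Then $F\in\mathcal F(1,1)$, and for $x\in\mathbb C$

$$d=\frac{x-x^2/2}{1-\rho},\qquad z=\frac{x^2/2-\rho x}{1-\rho}.$$

The steps $-(1+\nu)d$ give

$$x_{k+1}=x_k\,\frac{\frac12(1+\nu)x_k-\rho-\nu}{1-\rho}.$$

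For $\rho>\varepsilon/2$ the origin is repelling, so convergence requires $x_k=0$ for some $k$. Each $x_k$ is a rational function of $\rho$. It does not vanish for small $\rho>0$, since then $|x_j|\le\rho$ for all $j$ and the last factor is negative. Hence only countably many $\rho>\varepsilon/2$ give convergence, and $R(\nu)\le\varepsilon/2$.

Now let $\rho=K\varepsilon$ with $K>27/64$. Fix $\eta\in(0,1)$ with $\frac{16}9K(1+\frac\eta3)>1$, and put $x=\eta\rho(-1+i\sqrt8)/3$. For small $\varepsilon$, $x$ is a successor of $x_0$, because at $x_0$ we have $|z|=O(\rho^2)$ and $|d|\ge\rho$. At the point $x$,

$$|d|^2-|\bar x-z|^2=-4\operatorname{Im}x\,\operatorname{Im}z=\frac{32}9|x|^2\,\frac{\rho(1+\eta/3)}{1-\rho}.$$

For small $\varepsilon$ this exceeds $(1-\nu^2)|d|^2=2\varepsilon|x|^2(1+O(\varepsilon))$. So $\bar x$ is a successor of $x$, and by symmetry $x$ is a successor of $\bar x$. The sequence $x_0,x,\bar x,x,\dots$ does not converge, whence $R(\nu)\le K\varepsilon$.

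*Lower bound.* Let $F\in\mathcal F(1,1)$ be normalized. Put $\xi=1-\sqrt8/3$ and

$$c(t)=G'(tu)(\xi tu)-G(\xi tu)+\tfrac49t^2u,\qquad 0\le t\le1.$$

Then $\|c(t)\|\le t^2$ and $\|c(t)-c(t')\|\le2\max\{t,t'\}|t-t'|$. We claim that, for unit vectors $v,w$,

$$\big\langle G'(tu)(tv)-G(tv)-c(t),\ w-v\big\rangle\le\tfrac{64}{27}t^2.\tag{22}$$

Let $m=1-\langle u,v\rangle$, and apply (9) with $a=tv$, $b=\xi tu$ and $p=tu$. This gives

$$\big\|G'(tu)(tv)-G(tv)-c(t)+\tfrac49t^2u\big\|^2\le\frac{9m^2+72m+16}{81}\,t^4=\frac{2(4+3m)^2-(4-3m)^2}{81}\,t^4.$$

The norm is therefore at most $\frac{\sqrt2}9(7-3\langle u,v\rangle)t^2$.

We may assume $w\ne v$. Write $w-v=\frac{2\sqrt8}3sn$ with $s>0$ and $\|n\|=1$. Then $\langle v,n\rangle=-\frac{\sqrt8}3s$, so $\|3v+\sqrt8\,n\|=\sqrt{17-16s}\le9-8s$. The left side of (22) is at most

$$\tfrac8{27}s\big(7-\langle u,3v+\sqrt8\,n\rangle\big)t^2\le\tfrac8{27}s(16-8s)t^2\le\tfrac{64}{27}t^2,$$

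as claimed.

Fix $K<27/64$. Let $0<\rho\le K\varepsilon$, with $\varepsilon$ small depending only on $K$. All $O$-constants below are absolute. For $x=tv$ with $\|v\|=1$ define

$$W(x)=t-\langle c(t),v\rangle,$$

so that $|W(x)-t|\le t^2$. Let $0<t\le\rho(1+4\rho)$, and let $y=\|y\|w$, with $\|w\|=1$, be a successor of $x$.

By (6), $z=O(\varepsilon t)$ and $z=Ex-G(x)+O(\varepsilon^2t)$. Hence $\|d\|=t-\langle z,v\rangle+O(\varepsilon^2t)$, and (7) gives

$$\|y\|\le t':=\langle z,w\rangle+\nu\|d\|=t-\varepsilon t+\langle Ex-G(x),w-v\rangle+O(\varepsilon^2t).$$

In particular $t'=t+O(\varepsilon t)\le2\rho$ and $c(t')=c(t)+O(\varepsilon^2t)$. The function $s\mapsto s-\langle c(s),w\rangle$ increases on $[0,2\rho]$, so $W(y)\le t'-\langle c(t'),w\rangle$. Using (22) and $\|E-G'(tu)\|\le|\rho-t|$, we obtain

$$\begin{aligned}
W(y)-W(x)&\le-\varepsilon t+\langle Ex-G(x)-c(t),w-v\rangle+O(\varepsilon^2t)\\
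&\le t\big(-\varepsilon+2|\rho-t|+\tfrac{64}{27}t+O(\varepsilon^2)\big)\\
&\le-\varepsilon t\big(1-\tfrac{64}{27}K-O(\varepsilon)\big).
\end{aligned}$$

The last bracket is positive for small $\varepsilon$.

If $W(x)\le\rho+\rho^2$, as is true for $x_0$, then $\|y\|(1-2\rho)\le W(y)\le\rho+\rho^2$. For $\rho\le\frac18$ this gives $\|y\|\le\rho(1+4\rho)$. The estimate thus applies at every step. Summing it shows that $\sum\|x_k\|<\infty$, so $R(\nu)\ge K\varepsilon$. □

Since $\rho_\lambda\sim(1-\nu)/(2+\lambda)$, (21) shows that for $N\ge2$ the factor $\frac12$ in (16) cannot be replaced by any constant below $\frac{10}{27}$. We have not determined the best constant in $[\frac{10}{27},\frac12]$, nor the value of $R(\nu)$ at a fixed $\nu$ for inner product norms.

The final theorem shows that no enlargement of the radius can hold in all norms.

**Theorem 4.2.** *Let $0\le\nu<1$. For the 1-norm and the ∞-norm on $\mathbb R^N$, $N\ge2$, we have $R(\nu)=\rho_1(\nu)$. For every strictly convex norm on $\mathbb R^N$ we have $R(\nu)>\rho_1(\nu)$.*

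*Proof.* Put $\tau(\rho)=(\mu+\nu)\rho$ and $\zeta(\rho)=\rho(1-\nu-2\mu)/\mu$. By (8), $\|x_1\|\le\tau(\rho)$, and the sequence converges as soon as some $x_k\in S$ has norm below $\zeta(\rho)$. We have $\tau<\zeta$ for $\rho<\rho_1$, and $\tau=\zeta=:\tau_*$ for $\rho=\rho_1$. Hence $R\ge\rho_1$ in every norm.

On $\mathbb R^2$ with the 1-norm, take

$$G(a,b)=\big(0,\ -\tfrac12a^2-ab+\tfrac12b|b|\big),\qquad x_0=(\rho,0),\qquad \rho=\rho_1(\nu).$$

The only nonzero row of $G'$ is $(-a-b,\ -a+|b|)$. Each entry is 1-Lipschitz for the 1-norm, so $F\in\mathcal F(1,1)$. At $x_0$ we find

$$d=\Big(\rho,\ \frac{\rho^2}{2(1-\rho)}\Big),\qquad z=\Big(0,\ -\frac{\rho^2}{2(1-\rho)}\Big).$$

Thus $z-(0,\nu\|d\|)=(0,-\tau_*)$ is a successor of $x_0$. At a point $(0,b)$ we have $d=\big(0,(b+\frac12b|b|)/(1-\rho)\big)$, and the step $-(1+\nu)d$ leads to

$$\big(0,\ -(\nu+2\mu+\mu|b|/\rho)\,b\big).$$

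The iterates can therefore alternate between $(0,-\tau_*)$ and $(0,\tau_*)$, and $R=\rho_1$.

The isometry $(a,b)\mapsto(a+b,a-b)$ carries this example to the ∞-norm. For $N>2$, compose $G$ with the projection onto the first two coordinates, which has norm one in both cases.

Now let the norm be strictly convex, and suppose that $R=\rho_1$. Then there is a sequence of normalized problems, each with a run that fails to converge to $0$, such that $\rho\to\rho_1$. For $\rho$ near $\rho_1$, (8) shows that $x_1,x_2,x_3$ are defined and that the upper limit of each of their norms is at most $\tau_*$. Failure forces these norms to be at least $\zeta(\rho)$, so they tend to $\tau_*$.

Pass to a subsequence along which $x_0,x_1,x_2$ converge, to $y_0,y_1,y_2$ say. For $k=1,2$, both inequalities in (8) become equalities in the limit. Thus $\|y_0-y_k\|=\|y_0\|+\|y_k\|$, and strict convexity gives $y_1=y_2=-\tau_*y_0/\rho_1$.

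On the other hand, by (7),

$$\|x_2-x_1\|\ge(1-\nu)\|B^{-1}F(x_1)\|\ge\frac{1-\nu}{1+\rho}\Big(\|x_1\|-\frac12\|x_1\|^2\Big).$$

The right side has a positive limit, a contradiction. □

## REFERENCES

[1] R.S. Dembo, S.C. Eisenstat, T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., 19, 1982, pp. 400–408.

[2] T.J. Ypma, *Local convergence of inexact Newton methods*, SIAM J. Numer. Anal., 21, 1984, pp. 583–590.

[3] B. Morini, *Convergence behaviour of inexact Newton methods*, Math. Comp., 68, 1999, pp. 1605–1613.

[4] T.J. Ypma, *Affine invariant convergence results for Newton's method*, BIT, 22, 1982, pp. 108–118.

[5] J. Chen, W. Li, *Convergence behaviour of inexact Newton methods under weak Lipschitz condition*, J. Comput. Appl. Math., 191, 2006, pp. 143–164.

[6] C. Li, W. Shen, *Local convergence of inexact methods under the Hölder condition*, J. Comput. Appl. Math., 222, 2008, pp. 544–560.

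[7] O.P. Ferreira, M.L.N. Gonçalves, *Local convergence analysis of inexact Newton-like methods under majorant condition*, Comput. Optim. Appl., 48, 2011, pp. 1–21.

[8] I.K. Argyros, S. George, *Improved local convergence analysis of inexact Newton-like methods under the majorant condition*, Appl. Math. (Warsaw), 42, 2015, pp. 343–357.

[9] I.K. Argyros, Y.J. Cho, S. George, Y. Xiao, *Local convergence of inexact Newton-like method under weak Lipschitz conditions*, Acta Math. Sci., 40, 2020, pp. 199–210.

[10] J.C. Wells, *Differentiable functions on Banach spaces with Lipschitz derivatives*, J. Differential Geom., 8, 1973, pp. 135–152.

[11] E. Le Gruyer, *Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space*, Geom. Funct. Anal., 19, 2009, pp. 1101–1118.
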